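# Distance-Based Influence Oracles: Tight Space Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The *distance-based influence* of a seed set $S$ is $\sum_v\alpha(d_{Sv})$, where $\alpha$ is a decay function. Cohen, Delling, Pajor, and Werneck (2014) used All-Distances Sketches to build an oracle that receives both $S$ and $\alpha$ at query time. With relative error $\epsilon$, per-query failure probability $\delta$, and polynomially bounded integer edge lengths, it occupies $O(n\epsilon^{-2}\log(1/\delta)\log^2 n)$ bits on $n$ nodes.

We show that this size is optimal among all data structures, even for threshold queries on one unweighted acyclic graph. The bound holds when $\epsilon$ is below an absolute constant, $\delta\le1/3$, and $\epsilon^{-2}\log(1/\delta)\le n^{c_0/\log\log n}$ for a constant $c_0>0$. The proof uses Ruzsa–Szemerédi graphs to expose the low-order bits of many distances in a single query.

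In the same range, we identify two settings that admit smaller oracles. On one undirected graph with lengths in $\{1,\dots,W\}$, the optimal size is $\Theta(n\epsilon^{-2}\log(1/\delta)\log n\log 2W)$. On one directed graph with at most $s$ seeds per query, constant $\delta$, and $\epsilon\ge\log\log n/\log n$, it is $\Theta(n\epsilon^{-1}\min\{\sqrt s,\epsilon^{-1}\}\log^2 n)$.

## 1 Introduction

Many measures of importance in a network credit a set of nodes for being close to the other nodes. Given a non-increasing function $\alpha\ge0$ with $\alpha(\infty)=0$, the *influence* of a seed set $S$ is
$$\mathsf{Inf}_\alpha(S)=\sum_{v}\alpha(d_{Sv}),$$
where $d_{Sv}$ is the distance from the nearest seed to $v$. Special cases include reachability, distance-decaying closeness centrality, and *threshold influence*, which counts the nodes within distance $T$ of $S$.

An *influence oracle* is a summary of the network from which influence can be estimated. Du et al. [9] gave an oracle for threshold influence, based on the sketches of Cohen [5]. Cohen, Delling, Pajor, and Werneck [7] gave one in which an arbitrary $\alpha$ is part of the query. It keeps an All-Distances Sketch (ADS) for each node. Writing $k\approx\epsilon^{-2}\log(1/\delta)$, it stores $O(k\log n)$ rank-distance pairs per node, or $O(k\log^2 n)$ bits. By comparison, $O(k+\log\log n)$ bits per node suffice when a threshold is fixed in advance [6]. We ask whether the extra factor of $\log^2 n$ is necessary.

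There are reasons to expect savings. Ranks can be rounded to powers of two [6], and Akiba and Yano [1] reduced the storage for ADSs by an order of magnitude on real networks. Moreover, counting distinct elements in a sliding window is an analogous problem, with age in place of distance. For that problem and constant $\delta$, Braverman et al. [3] avoid storing a timestamp with each sample and use only
$$O(\epsilon^{-2}\log n\,\log(1/\epsilon)\log\log n+\epsilon^{-1}\log^2 n)$$
bits.

The known lower bounds leave room for similar savings in networks. A single distinct count needs $\Omega(k)$ bits [12, 13]. The sliding-window lower bound of [3] is $\Omega(\epsilon^{-2}\log n+\epsilon^{-1}\log^2 n)$, in which $\epsilon^{-2}$ and $\log^2 n$ appear in separate terms. The optimality results of [6, 7] concern estimators applied to a given sketch, and do not constrain other summaries. Chierichetti et al. [4] prove an $\Omega(n^2)$ bound for sketching neighborhood sizes, but for the stronger requirement of accuracy on all seed sets simultaneously.

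**Contributions.** Section 2 defines the model and states our bounds, together with their parameter ranges.

In Section 3 we prove that $\Omega(nk\log^2 n)$ bits are necessary. The difficulty is that one distance affects an answer by much less than the permitted error. To expose its low-order bits, a query must combine about $k$ seeds, each of which reaches a different target at almost exactly the query radius. No seed may cover the target of another, although a typical seed reaches a constant fraction of the targets. Induced matchings provide such seed sets. We then replicate the seeds and recover information about their distances one bit position at a time, using the higher bits to select the replicas for the next query.

In Section 4 we give the upper bounds. On an unweighted undirected graph, exactly one logarithmic factor can be removed. Limiting the number of seeds also saves space, so the large seed sets in our lower bound are needed.

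## 2 Oracle Model

Graphs have $n$ nodes and edge lengths in $\{1,\dots,W\}$, where $W\le n^{O(1)}$. Logarithms are binary and $n$ is sufficiently large. We write $N(S,T)=\{v: d_{Sv}\le T\}$, so that threshold influence is $|N(S,T)|$.

An *$(\epsilon,\delta)$-oracle* consists of a randomized map from graphs to bit strings and a query procedure that sees the string but not the graph. For every graph and every fixed query $(S,\alpha)$, the answer must lie in $(1\pm\epsilon)\mathsf{Inf}_\alpha(S)$ with probability at least $1-\delta$. The *size* of the oracle is the maximum, over graphs, of the expected length of the string. Running time is unrestricted. Our lower bounds also allow free shared randomness.

Throughout, $0<\epsilon\le2^{-12}$ and $0<\delta\le1/3$. When queries have at most $s$ seeds, we set
$$\lambda=\lfloor\log(1/\delta)\rfloor,\qquad k=\lambda/\epsilon^2,\qquad \kappa=\min\{k,\ \sqrt{sk},\ s/\epsilon\}.$$
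Unrestricted seed sets correspond to $\kappa=k$. We let $c_0>0$ be a sufficiently small absolute constant.

**Theorem 2.1.** *Let $k\le n^{c_0/\log\log n}$. The minimum size of an $(\epsilon,\delta)$-oracle is*

1. *$\Theta(nk\log^2 n)$ for directed graphs;*
2. *$\Theta(nk\log n\log 2W)$ for undirected graphs.*

*Both lower bounds hold for threshold queries. The first holds on unweighted acyclic graphs.*

**Theorem 2.2.** *Let $k\le n^{1/16}$ and $\min\{s,k\}\le n^{c_0/\log\log n}$. For directed graphs and queries with at most $s$ seeds, the minimum size of an $(\epsilon,\delta)$-oracle is*
$$\Omega(n\kappa\log^2 n)\qquad\text{and}\qquad O(n\kappa\log^2 n+nk\log k\log n).$$

These two bounds match when $k\log k=O(\kappa\log n)$. In particular, they match for every $s$ when $\delta$ is constant and $\epsilon\ge\log\log n/\log n$. In that case $\kappa=\Theta(\epsilon^{-1}\min\{\sqrt s,\epsilon^{-1}\})$.

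The oracle of [7] applies more generally to influence averaged over $\ell$ graphs, called *instances*. With sketch parameter $k'$, it has $O(k'\log(nk'))$ expected entries per node and gives unbiased estimates with coefficient of variation at most $1/\sqrt{2k'-2}$. The median of $O(\lambda)$ copies with $k'=O(\epsilon^{-2})$ is therefore an $(\epsilon,\delta)$-oracle of size $O(nk\log^2 n)$. Since the instances may be identical, Theorem 2.1(1) shows that this size is optimal for every $\ell$. From here on we consider a single instance.

## 3 Lower Bound

All our lower bounds follow from one statement.

**Theorem 3.1.** *Let $k\le n^{1/16}$ and $\min\{s,k\}\le n^{c_0/\log\log n}$. An $(\epsilon,\delta)$-oracle for threshold queries with at most $s$ seeds has size $\Omega(n\kappa\log^2 n)$ on unweighted directed acyclic graphs, and size $\Omega(n\kappa\log n\log2W)$ on undirected graphs.*

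Sections 3.1 and 3.2 prepare two tools. Section 3.3 constructs the network, Section 3.4 shows that its influence queries are noisy subset sums, and Section 3.5 counts the information they reveal.

### 3.1 Induced Matchings

A Ruzsa–Szemerédi graph [15] is a union of large induced matchings. We use a modular version of the construction of Fischer et al. [10], and include a proof for completeness. Goel, Kapralov, and Khanna [11] used such graphs in space lower bounds for matching.

**Lemma 3.2.** *For every integer $1\le K\le n^{c_0/\log\log n}$ there is a bipartite graph $(X,Y,E)$, with $\sqrt n/2\le|X|\le\sqrt n$, whose edges are colored from $[K]$ so that:*

1. *edges with a common endpoint have different colors;*
2. *if $xy$ and $x'y$ are distinct edges, with $y\in Y$, then no edge at $x'$ has the color of $xy$;*
3. *$|E|\ge|X|K/8$, and every $y\in Y$ has degree at least $K/8$.*

*Proof.* Let $D$ be the smallest even integer greater than $16\ln K$. By Hoeffding's inequality, two random vectors in $\{\pm1\}^D$ have inner product exceeding $D/2$ in absolute value with probability at most $2e^{-D/8}$. Since $K^2e^{-D/8}<1$, there are $v_1,\dots,v_K\in\{\pm1\}^D$ with $|\langle v_a,v_b\rangle|\le D/2$ for all $a\ne b$.

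Let $X$ and $Y$ be copies of $\mathbb Z_{2D}^D$, and take inner products modulo $2D$. Define
$$X_a=\{x:\langle x,v_a\rangle\in[0,D/2)\}.$$
Join each $x\in X_a$ to $x+v_a\in Y$ by an edge of color $a$. Each color class is a matching of size $|X|/4$, which gives (1).

For (2), let $xy$ have color $a$ and $x'y$ have color $b\ne a$. Then $\langle y,v_a\rangle\in[D,3D/2)$. If $x'\in X_a$, it follows that
$$\langle v_b,v_a\rangle=\langle y-x',v_a\rangle\in(D/2,\,3D/2)\pmod{2D},$$
contrary to the choice of the vectors.

Now delete the vertices of $Y$ of degree less than $K/8$. This removes at most $|X|K/8$ of the $|X|K/4$ edges, gives (3), and preserves (1) and (2). For small enough $c_0$ we have $(2D)^D\le\sqrt n$. Take $\lfloor\sqrt n/(2D)^D\rfloor$ disjoint copies. ∎

### 3.2 Noisy Subset Sums

The next lemma is a reconstruction argument in the style of Dinur and Nissim [8]. For $z\in\{0,1\}^r$ and $Q\subseteq[r]$, write $z(Q)=\sum_{i\in Q}z_i$. Entropy is denoted by $\mathsf H$.

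**Lemma 3.3.** *Let $z$ be uniform in $\{0,1\}^r$, and let $\Psi$ be a random variable that determines a number $f(Q)$ for each $Q\subseteq[r]$. Suppose that $\eta<\frac1{64}\sqrt{r\min\{r,\lambda\}}$ and that, for every $Q$,*
$$\Pr[\,|f(Q)-z(Q)|>\eta\,]\le2^{-10\lambda}.$$
*Then $\mathsf H(z\mid\Psi)\le0.82\,r$.*

*Proof.* Call a vector $z'$ *consistent* if $|f(Q)-z'(Q)|>\eta$ for at most an $8\cdot2^{-10\lambda}$ fraction of the sets $Q$. By Markov's inequality, $z$ is consistent with probability at least $7/8$.

We claim that two consistent vectors $z',z''$ differ in fewer than $r/8$ positions. Suppose they differ in $d\ge r/8$ positions. For uniform $Q$, the difference $z'(Q)-z''(Q)$ is a constant plus $\Sigma/2$, where $\Sigma$ is a sum of $d$ independent uniform signs. Let $q=\min\{d,\lambda\}\ge\min\{r,\lambda\}/8$, and split the signs into $q$ blocks, each of size at least $d/(2q)$.

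A sum of $b$ signs has second moment $b$ and fourth moment at most $3b^2$. By the Paley–Zygmund inequality and symmetry, it is at least $\sqrt{b/2}$ with probability at least $1/24$. With probability at least $24^{-\lambda}$ this happens in every block, and then
$$\Sigma/2\ge\sqrt{qd}/4\ge\tfrac1{32}\sqrt{r\min\{r,\lambda\}}>2\eta.$$
Since $\Sigma$ is symmetric, $|z'(Q)-z''(Q)|>2\eta$ with probability at least $24^{-\lambda}$, whatever the constant is. Consistency bounds the same probability by $16\cdot2^{-10\lambda}<24^{-\lambda}$. This proves the claim.

Let $\hat z$ be the first consistent vector, or the zero vector if there is none. It is a function of $\Psi$, and its expected Hamming distance from $z$ is at most $r/8+r/8$. With $\mathsf h$ denoting binary entropy, Fano's inequality and concavity give
$$\mathsf H(z\mid\Psi)\le\sum_i\mathsf h(\Pr[z_i\ne\hat z_i])\le r\,\mathsf h(1/4)\le0.82\,r.\qquad∎$$

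### 3.3 The Network

Let $C=2^{12}$, and set
$$K=\min\{s,\lfloor k/C^2\rfloor\},\quad t=\min\{K,\lambda\},\quad g=C\epsilon\sqrt{K/t},\quad L=\Big\lfloor\frac{\ln n}{16g}\Big\rfloor.$$
Since $\epsilon\le1/C$, we have $K\ge1$. Also $g\le1$, because $g$ equals either $C\epsilon$ or $C\sqrt{K/k}$. From $K/g=\min\{K/\epsilon,\sqrt{Kk}\}/C$ and $K/g^2\le k$, we obtain
$$KL=\Theta(\kappa\log n),\qquad KL^2\le k\ln^2 n.\tag{1}$$
For unrestricted seed sets, $K=\Theta(k)$, $g=\Theta(1)$, and $L=\Theta(\log n)$.

Let $(X,Y,E)$ be the graph of Lemma 3.2. Let $M=2^B$ satisfy $2\le M\le n^{1/16}$; we fix its value below. Put
$$\Lambda=M-1,\qquad P=\Big\lfloor\frac{n}{2M|X|}\Big\rfloor.$$
The network has $P$ *groups* and $L$ *levels*. It encodes a bijection
$$\pi_{p,j,e}:[M]\to\{0,\dots,\Lambda\}$$
for each group $p$, level $j$, and edge $e\in E$. It has four parts.

- **Hubs.** For each level $j$ and color $a$ there is a hub $(j,a)$, shared by all groups. It has unit edges to $w_j=\lceil n^{3/4}(1+g)^j\rceil$ leaves of its own.
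- **Ports.** Each group $p$ has a port $(p,j,a)$ for each hub $(j,a)$. A private path of $M(L+j)$ unit edges, called a *connector*, leads from the port to the hub.
- **Sources.** Group $p$ has a source $(p,x,c)$ for each $x\in X$ and each *replica* $c\in[M]$. For every level $j$ and every edge $e$ at $x$, of color $a$, this source has a *link* of length $\Lambda+\pi_{p,j,e}(c)$ to port $(p,j,a)$.
- **Masks.** Group $p$ has a mask $(p,a)$ for each color $a$. For every $j$, it has a link of length $\Lambda$ to port $(p,j,a)$.

All links have lengths in $[\Lambda,2\Lambda]$. To obtain unit lengths, we can give each port a *tail*, which is a path of $2\Lambda-1$ unit edges ending at the port. A link of length $\mu$ then becomes a unit edge to the node $\mu-1$ steps before the port.

We use three versions of the network.

| Version | Tails | Value of $M$ |
|---|---|---|
| Directed, with all edges pointing toward the leaves | yes | largest power of two $\le n^{1/16}$ |
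| Undirected, $W\ge2$ | no | largest power of two $\le\min\{W/2+1,\,n^{1/16}\}$ |
| Undirected, $W=1$ | yes | $2$ |

The directed version is unweighted and acyclic, and has $B=\Theta(\log n)$. The undirected versions have lengths at most $W$ and $B=\Theta(\log2W)$.

It remains to count the nodes. There are at most $n/2$ sources. Let $\nu$ be the number of nodes that are neither leaves nor sources, plus the number of sources in one group. Since $PM\le\sqrt n$, (1) gives
$$\nu=O(PMKL^2+M|X|)=O(n^{9/16}\log^2 n).\tag{2}$$
Since $w_j\le2n^{13/16}$, there are $O(n^{7/8}\log^2 n)$ leaves. The total is less than $n$, and we pad with isolated nodes.

### 3.4 Threshold Queries

Fix a group $p$, a level $j$, a vertex $y\in Y$, and $\theta\in\{0,\dots,\Lambda\}$. Let $Q$ be a set of edges at $y$, and choose a replica $c_e$ for each $e=x_ey\in Q$. We associate with these choices the query
$$S=\{(p,x_e,c_e):e\in Q\}\cup\{(p,a):\text{no edge of $Q$ has color }a\},$$
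$$T=\Lambda+\theta+M(L+j)+1.$$
It has one seed for each color, so $|S|=K\le s$.

**Lemma 3.4.** *Let $Z=|\{e\in Q:\pi_{p,j,e}(c_e)>\theta\}|$. In each version of the network,*
$$|N(S,T)|=K\sum_{i\le j}w_i-w_jZ+\nu'\qquad\text{for some }0\le\nu'\le\nu.$$

*Proof.* Call the subgraph on the sources, masks, ports, and tails of group $p$ the *core*. Every connector has length at least $M(L+1)$, and $T<2M(L+1)$. Hence a simple path from $S$ of length at most $T$ cannot traverse two entire connectors. In particular, it cannot reach a source of another group, so $N(S,T)$ contains at most $\nu$ nodes that are not leaves.

For the same reason, such a path can reach a leaf of hub $(i,a)$ only by travelling inside the core to port $(p,i,a)$ and then along its connector. Let $\mu_{i,a}$ be the distance inside the core from $S$ to this port. The leaves of hub $(i,a)$ belong to $N(S,T)$ exactly when
$$\mu_{i,a}\le\Lambda+\theta+M(j-i).\tag{3}$$

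The seed for color $a$ is linked to port $(p,i,a)$, so $\Lambda\le\mu_{i,a}\le2\Lambda$. As $M=\Lambda+1$, condition (3) holds for all $i<j$ and fails for all $i>j$.

Now let $i=j$. If $S$ contains the mask of color $a$, then $\mu_{j,a}=\Lambda$ and (3) holds. Otherwise $a$ is the color of some $e\in Q$. By Lemma 3.2(2), the source $(p,x_e,c_e)$ is the only seed linked to port $(p,j,a)$. Any other simple core path from $S$ to this port uses at least three links. There is no such path in the directed version. In both undirected versions, each link has length at least $\Lambda$, so the path has length at least $3\Lambda>2\Lambda$. Thus
$$\mu_{j,a}=\Lambda+\pi_{p,j,e}(c_e),$$
and (3) fails for exactly $Z$ colors at level $j$. ∎

Given an estimate $\hat I\in(1\pm\epsilon)|N(S,T)|$, define
$$f=\Big(K\sum_{i\le j}w_i-\hat I\Big)\Big/w_j.$$
We have $\sum_{i\le j}w_i\le L+2w_j/g$. By (1) and (2), $KL+\nu=o(w_j)$. Lemma 3.4 therefore yields
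$$|f-Z|\le\frac{2\epsilon K}{g}+o(1)=\frac{2\sqrt{Kt}}{C}+o(1)\le\frac{\sqrt{Kt}}{1024}.\tag{4}$$

### 3.5 Analysis

*Proof of Theorem 3.1.* Since $\delta\le1/3$, the median of a constant number of independent copies of the oracle fails with probability at most $\delta^{10}\le2^{-10\lambda}$. This increases the size by a constant factor, so we assume the smaller failure probability.

**The hidden bits.** We generate each bijection $\pi_{p,j,e}$ from $BM/2$ independent uniform bits. There are $B$ stages, which determine the binary digits of the values from the most significant to the least.

Before stage $b$, each replica holds a prefix of $b-1$ digits, and each prefix is held by exactly $M/2^{b-1}$ replicas. For each prefix $\sigma$, list its replicas in increasing order and split the list into consecutive pairs. Call the $i$th pair $(\sigma,i)$. Each pair receives one new hidden bit. Its first replica appends that bit, and its second appends the complement. This preserves the invariant, and after stage $B$ the prefixes define a bijection.

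Let $\mathbf z$ be the vector of all hidden bits. Its length is
$$\Gamma=PL|E|\cdot\frac{BM}2\ \ge\ \frac n{4M|X|}\cdot L\cdot\frac{|X|K}8\cdot\frac{BM}2=\frac{nKLB}{64}.\tag{5}$$
Let $\mathbf z^{<b}$ consist of the bits of the stages before $b$. Let $\Phi$ be the stored string, and let $\rho$ be all the randomness of the oracle, which is independent of $\mathbf z$.

**Columns.** For a tuple $(p,j,y,b,\sigma,i)$, consider the bit given to pair $(\sigma,i)$ in stage $b$ of $\pi_{p,j,e}$, for each edge $e$ at $y$. These bits form a vector $z$, which we call a *column*. Its length $r$ is the degree of $y$, so $r\ge K/8$. The columns partition the hidden bits, and the partition does not depend on their values.

Fix a column and let $\Psi=(\Phi,\rho,\mathbf z^{<b})$. For each edge $e$ at $y$, the bits $\mathbf z^{<b}$ identify the first replica $c_e$ of pair $(\sigma,i)$. Let $\theta$ be the $B$-digit number $\sigma01\cdots1$. The value $\pi_{p,j,e}(c_e)$ begins with $\sigma z_e$, so
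$$\pi_{p,j,e}(c_e)>\theta\iff z_e=1.$$

Consequently, for every set $Q$ of edges at $y$, the query of Section 3.4 has $Z=z(Q)$. Both the query and the resulting estimate $f(Q)$ are determined by $\Psi$. The query depends on the graph but not on $\rho$, so the guarantee of the oracle applies after conditioning on $\mathbf z$. By (4),
$$\Pr\big[\,|f(Q)-z(Q)|>\sqrt{Kt}/1024\,\big]\le2^{-10\lambda}.$$
Since $r\ge K/8$, we have $\frac1{64}\sqrt{r\min\{r,\lambda\}}\ge\sqrt{Kt}/512$. Lemma 3.3 now gives
$$\mathsf H(z\mid\Phi,\rho,\mathbf z^{<b})\le0.82\,r.$$

**Summation.** The chain rule over stages, with subadditivity over the columns of each stage, gives $\mathsf H(\mathbf z\mid\Phi,\rho)\le0.82\,\Gamma$. As $\mathsf H(\mathbf z\mid\rho)=\Gamma$, it follows that $\mathsf H(\Phi)\ge0.18\,\Gamma$.

Bit strings have a prefix-free encoding in which $\Phi$ takes $2|\Phi|+1$ bits, so $\mathsf H(\Phi)\le2\,\mathsf E|\Phi|+1$. By (1) and (5),
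$$\mathsf E|\Phi|=\Omega(nKLB)=\Omega(n\kappa B\log n).$$
Substituting the value of $B$ for each version completes the proof. ∎

The construction also settles the case of sparse directed graphs. Up to a constant factor, the best one can do is to store either the graph or its sketches.

**Corollary 3.5.** *Let $k\le n^{c_0/\log\log n}$ and $m\ge n$. For directed graphs with at most $m$ edges, the minimum size of an $(\epsilon,\delta)$-oracle is $\Theta(\min\{m,\,nk\log n\}\log n)$.*

*Proof.* The upper bound is the smaller of an edge list and the oracle of Theorem 2.1(1).

For the lower bound, each group has $M|E|L=o(n)$ links at its sources, and the whole network has $o(n)$ other edges. Keep as many of the $P$ groups as possible, subject to having at most $m/2$ source links. This retains $\Omega(\min\{m,nKL\})$ source links. The proof above applies unchanged, with $\Gamma$ equal to $B/2$ times their number. ∎

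## 4 Smaller Oracles

Our upper bounds use a $k$-mins ADS with base-2 ranks [5, 6]. We apply a random offset before rounding, as in [14], to obtain a simple unbiased estimator. We prove error $O(\epsilon)$ with failure probability $O(\delta)$. Rescaling the parameters changes the sizes by constant factors.

### 4.1 Estimating Influence

A *rank assignment* consists of independent ranks $r_v\sim\mathrm{Exp}(1)$ for the nodes and an independent offset $\xi\sim U[0,1)$. The *height* of a node is $h(v)=\lfloor\xi-\log r_v\rfloor$. For a nonempty set $A$, let $h(A)=\max_{v\in A}h(v)$. From a *triple* of independent assignments, we estimate $|A|$ by
$$\hat N(A)=\gamma_0\prod_{i=1}^3 2^{(h_i(A)-\xi_i)/3}.$$

**Lemma 4.1.** *There are absolute constants $\gamma_0,\gamma$ such that, for all nonempty $A'\subseteq A$,*
$$\mathsf E\hat N(A)=|A|,\qquad \mathsf E\hat N(A)^2=\gamma|A|^2,\qquad \mathsf E\big(\hat N(A)-\hat N(A')\big)^2\le3\gamma\,|A|\,|A\setminus A'|.$$

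*Proof.* In one assignment, the minimum rank in $A$ is $\zeta/|A|$, where $\zeta\sim\mathrm{Exp}(1)$. The node attaining it is uniform in $A$ and independent of $\zeta$. The fractional part $U$ of $\xi-\log(\zeta/|A|)$ is uniform and independent of all ranks, and
$$2^{h(A)-\xi}=|A|\,2^{-U}/\zeta.$$
Hence the distribution of $\hat N(A)/|A|$ does not depend on $A$. Its second moment is finite, because $\mathsf E\zeta^{-2/3}<\infty$. Choosing $\gamma_0$ to make its mean $1$ gives the first two statements.

We always have $0\le\hat N(A)-\hat N(A')\le\hat N(A)$. The difference is zero unless one of the three minimizers lies outside $A'$. That event has probability at most $3|A\setminus A'|/|A|$ and is independent of $\hat N(A)$. This gives the third statement. ∎

Every influence is a nonnegative combination of threshold influences:
$$\mathsf{Inf}_\alpha(S)=\sum_{T=0}^{nW}a_T\,|N(S,T)|,\tag{6}$$
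where $a_T=\alpha(T)-\alpha(T+1)$ for $T<nW$, and $a_{nW}=\alpha(nW)$. Thus $\sum_Ta_T\hat N(N(S,T))$ is an unbiased estimate. By Minkowski's inequality, its second moment is at most $\gamma\,\mathsf{Inf}_\alpha(S)^2$. The median of $O(\lambda)$ averages, each over $O(\epsilon^{-2})$ triples, has the required accuracy.

It suffices to store each offset to $O(\log(1/\epsilon))$ bits. Doing so multiplies all values of $\hat N$ for a triple by one common factor in $1\pm\epsilon$.

### 4.2 Storing the Distances

*Proof of Theorem 2.1.* The lower bounds follow from Theorem 3.1.

For the upper bounds, consider one assignment and let $R=\max\{\lceil\log n\rceil,\max_v|h(v)|\}$. Since $\Pr[|h(v)|>i]\le2^{1-i}$ for integers $i\ge0$, we have $\mathsf ER=O(\log n)$.

The *full table* of the assignment lists, for every node $u$ and integer $i\in[-R,R]$, the distance $d_i(u)$ from $u$ to the nearest node of height at least $i$. It determines
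$$h(N(S,T))=\max\{i: d_i(u)\le T\text{ for some }u\in S\}.$$
A full table takes $O(n\log^2 n)$ bits in expectation, and Section 4.1 uses $O(k)$ tables. This proves (1).

In an undirected graph, the values of $d_i$ on a connected component are either all infinite or all finite. In the latter case, they differ by at most $W$ across each edge. We store differences along a tree, as is done for distance labels [2]. One spanning forest, stored in $O(n\log n)$ bits, serves all tables.

For a component with $n'$ nodes, the value at the root takes $O(\log(2Wn'))$ bits, and each difference takes $O(\log2W)$ bits. Each function $d_i$ therefore takes $O(n\log2W)$ bits. Summing over $i$ and over the $O(k)$ tables proves (2). ∎

### 4.3 Bounded Seed Sets

With few seeds, most tables can use rounded distances, while a small number of full tables correct the resulting bias. The rounding and its encoding follow Braverman et al. [3]. The correction uses the idea behind the difference estimators of Woodruff and Zhou [16].

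*Proof of Theorem 2.2.* The lower bound follows from Theorem 3.1. If $s\ge k$, the $O(k)$ full tables of Section 4.2 give the upper bound. Assume that $s<k$, and let $q=\lceil\kappa\rceil$.

**Rounding.** For each node $u$, store the *breakpoints*
$$T_{u,i}=\min\{T\ge0:|N(u,T)|\ge(1+1/q)^i\},\qquad i=0,1,\dots,$$
for as long as they exist. There are $O(q\log n)$ per node, so they take $O(n\kappa\log^2 n)$ bits in total.

Let $N'(u,T)=N(u,T_{u,i})$, where $i$ is the largest index with $T_{u,i}\le T$. Then $|N(u,T)\setminus N'(u,T)|\le|N(u,T)|/q$. With $N'(S,T)=\bigcup_{u\in S}N'(u,T)$, it follows that
$$|N(S,T)\setminus N'(S,T)|\le(s/q)\,|N(S,T)|.\tag{7}$$
Write $I=\mathsf{Inf}_\alpha(S)$, and let $I'$ be the sum (6) with $N'$ in place of $N$. By (7), $0\le I-I'\le(s/q)I$.

**Estimating $I'$.** For each assignment, it suffices to store the sequence $h(N(u,T_{u,i}))$, $i=0,1,\dots$, at each node $u$. This sequence is non-decreasing, has length $J=O(qR)$, and takes integer values in $[-R,R]$. It can be encoded in
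$$\Big\lceil\log\binom{J+2R}{2R}\Big\rceil=O(R\log2q)$$
bits. As in Section 4.1, $O(k)$ triples estimate $I'$ to within $\epsilon I'$ with probability $1-\delta$. Their expected total size is $O(nk\log k\log n)$.

**Estimating $I-I'$.** If $s\le\lambda$, then $\kappa=s/\epsilon$. In this case $I-I'\le\epsilon I$, and no correction is needed.

Otherwise $\kappa=\sqrt{sk}\ge\lambda$. The breakpoints and the full tables of one triple determine
$$\sum_Ta_T\Big(\hat N(N(S,T))-\hat N(N'(S,T))\Big).$$
This is a nonnegative unbiased estimate of $I-I'$. By Lemma 4.1, (7), and Minkowski's inequality, its second moment is at most $3\gamma(s/q)I^2$. A median of averages therefore achieves additive error $\epsilon I$ with probability $1-\delta$ using
$$O\Big(\lambda\Big(1+\frac s{q\epsilon^2}\Big)\Big)=O(\lambda+sk/q)=O(\kappa)$$
triples. Their full tables take $O(n\kappa\log^2 n)$ bits in expectation. The oracle returns the sum of the two estimates. ∎

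## 5 Conclusion

In the range $k\le n^{c_0/\log\log n}$, the size of the oracle of Cohen, Delling, Pajor, and Werneck cannot be improved by more than a constant factor on directed networks. This range includes inverse-polylogarithmic error together with inverse-polynomial failure probability. Smaller oracles exist for undirected networks with short edges and for small seed sets, though we have not optimized their query time.

The restriction $\min\{s,k\}\le n^{c_0/\log\log n}$ enters only through Lemma 3.2, and the rest of the proof needs only $k\le n^{1/16}$. We have not determined whether the additive term in Theorem 2.2 can be reduced in general. Our hard queries use sharp thresholds, so they also leave open the optimal size of an oracle restricted to smooth decay functions.
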